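\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Sharp and Distribution-Free Guarantees for\\ AUC Fairness via Feature Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a disadvantaged group gains in area under the ROC curve (AUC) when one more feature is acquired. For Gaussian features, Fong, Kumar, Mehrotra and Vishnoi guarantee a gain of $\frac14\gamma^{3/2}\Delta$, where $1-\gamma$ is the current AUC and $\Delta\le1$ measures the new signal in the feature. We replace this by the best possible bound $\gamma(1-e^{-\Delta/2})$ among those proportional to $\gamma$. Our main results show that a gain proportional to $\gamma$ needs no normality when the score may be refitted nonlinearly. If the Bhattacharyya coefficient of the new feature given the score is at most $\rho$, then $1-\AUC$ is multiplied by at most $\rho^2(1+\ln(1/\rho))$. This factor is attained for every $\rho$. For an arbitrary distribution, the gain is at least $0.53\,\gamma e^2$, where $e$ is a weighted difference of two class-conditional means. Both exponents are optimal, and the constant is optimal within a factor $\sqrt2$.
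\end{abstract}

\tableofcontents

\section{Introduction}

A lender or a hospital may find that its risk score ranks one group of people well and another group poorly. If the recorded features say little about the second group, retraining cannot repair this, and the manager has to obtain more data. Features are costly, so the manager would like to know what a feature will deliver before buying it.

Fong, Kumar, Mehrotra and Vishnoi \cite{FKMV} proposed the fairAUC procedure for this task. In each round the manager sends the current score to a data vendor, receives a few summary statistics of each available feature, and buys the feature that looks best for the group with the lowest AUC. Their main theorem bounds that group's gain from below by
\begin{equation}\label{eq:old}
\max_j\ \tfrac14\,\gamma^{3/2}\,\beta_j^2(1-\delta_j)^2 .
\end{equation}
Here $1-\gamma$ is the current AUC, $\beta_j$ measures how well feature $j$ separates the classes, and $\delta_j$ measures its covariance with the score.

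The theorem assumes that all features are jointly Gaussian within each class and group. This excludes counts, indicators and skewed amounts of money. The assumption cannot simply be deleted: for non-Gaussian data, \eqref{eq:old} can be positive for a feature that carries no new information (Section~\ref{sec:limits}). The bound also weakens for accurate scores, since the fraction of the remaining error that it removes tends to zero with $\gamma$.

\subsection*{Our Contribution}

We show that an informative feature removes a fixed fraction of the ranking error $1-\AUC$, whatever the distribution of the data.

\subsubsection*{Guarantees for a Single Round}
\begin{enumerate}
\item In the Gaussian setting, fairAUC gains at least $\gamma(1-\exp(-\beta_j^2(1-\delta_j)^2/2))$ for every $j$ (Theorem~\ref{thm:gauss}). The proof is short, and the result is our benchmark.
\item For any distribution in which the feature is informative at every level of the score, we find the exact worst-case factor by which the error shrinks (Theorem~\ref{thm:sharp}). This gives a guarantee for the original selection rule of fairAUC under conditions on two moments only (Corollary~\ref{cor:moments}).
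\item With no assumption on the distribution, we bound the gain from both sides by the average informativeness of the feature among misranked individuals (Theorem~\ref{thm:free}). The vendor can certify a lower bound by reporting one number.
\end{enumerate}
The first result concerns generalized linear models (GLMs), as does \eqref{eq:old}. The other two allow the manager to refit an arbitrary function of two variables, the score and the new feature. They are false if the refit must be linear.

\subsubsection*{Consequences for Feature Acquisition}
As long as informative features remain, $O(\log(1/\epsilon))$ rounds per group bring all groups to AUC $1-\epsilon$. Iterating \eqref{eq:old} gives a bound of order $\epsilon^{-1/2}$. We also give a finite-sample certificate, whereas \cite{FKMV} take the summary statistics to be exact.

\section{Related Literature}

Our results draw on three lines of work.

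\subsection{Fair Feature Acquisition}
The model, the exchange with the vendor, and the rule of serving the lowest-AUC group are due to \cite{FKMV}. Later papers optimize worst-group AUC over fixed features \cite{YKVY}, or select features that serve several populations \cite{SKW,LTW}. We know of no later improvement of \eqref{eq:old}.

\subsection{The Value of an Additional Feature}
Su and Liu \cite{SL} found the best linear AUC for Gaussian classes. For general distributions, Pepe et al.\ \cite{PKLW} showed that the optimal AUC improves exactly when the risk function changes. The closest quantitative result that we know is the regret transfer bound of Narasimhan and Agarwal \cite{NA}. Let $p$ and $\xi$ be the true risks before and after adding the feature, and let $\pi$ be the base rate. Their inequality gives a gain of at least $(\E(\xi-p)^2)^2/(8\pi(1-\pi))$. For a weak Gaussian feature this is of order $\Delta^2$, while the true gain and our bounds are of order $\Delta$. Lemma~\ref{lem:gini} also multiplies their lower bound by $12$.

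Weighting examples by current mistakes, and turning an edge $e$ into a factor $1-\Omega(e^2)$, are ideas from boosting \cite{FS,KM,FISS}. In those analyses the quantity that contracts is a surrogate loss. Long and Servedio \cite{LS} boost weak rankers to high AUC using branching programs. In our results the ranking error itself contracts in every round.

\subsection{The Optimal AUC as a Quadratic Form}
The expression of the optimal AUC as a Gini mean difference is standard \cite{CLV}. Barrett, Abbey and Clarkson \cite{BAC} expressed it through the moment generating function of the log-likelihood ratio. Lemma~\ref{lem:energy} is their formula written without the Fourier transform. Positive definite kernels were also used by Chen et al.\ \cite{CEFMY} to prove that the optimal AUC is submodular for conditionally independent features. Our task is to handle features that depend on the score in an arbitrary way. For this we use equilibrium measures, a classical tool of potential theory, and we prove the facts about them that we need.

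\section{Preliminaries and Assumptions}

\subsection{Preliminaries}
An individual has owned features $X\in\R^d$, real auxiliary features $Z^1,\dots,Z^{d'}$, a group $A$ and a class $Y\in\{0,1\}$. Both classes occur in each group, and each group has its own score. Unless a group is named, we fix one group and condition on it throughout.

Let $V$ be a tuple of features, and let $V_0,V_1$ be independent draws from the two classes. The AUC of a scoring function $f$ is $\Pr[f(V_1)>f(V_0)]+\frac12\Pr[f(V_1)=f(V_0)]$.

\begin{definition}[\bf Optimal AUC and bias]
$\AUC^\star(V)$ is the largest AUC of a measurable function of $V$, and $\err(V)=1-\AUC^\star(V)\le\frac12$. $\AUC^{\lin}(V)$ is the largest AUC of a linear function of $V$, or equivalently of a GLM. The bias of a family of scores is $1-\min_g\AUC_g/\max_g\AUC_g$, where $g$ ranges over groups.
\end{definition}

Let $S$ be any real score computed from $X$, and let $Z$ be an auxiliary feature. We write
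\[
\gamma=\err(S),\qquad G(Z)=\AUC^\star(S,Z)-\AUC^\star(S).
\]
The gain $G(Z)$ gives $Z$ no credit for what a transformation of $S$ alone could achieve. If $S$ is an optimal score for $X$, then $\AUC^\star(X,Z)-\AUC^\star(X)\ge G(Z)$.

Let $\mu(ds)\mu_s(dz)$ be the average of the two class-conditional laws of $(S,Z)$. Write the density of class $y$ with respect to it as $f_y(s)q_y(z|s)$, where $q_y(\cdot|s)$ is a probability density with respect to $\mu_s$. On the set where $f_0f_1>0$, put
\[
L(s)=\ln\frac{f_1(s)}{f_0(s)},\qquad H(ds)=\sqrt{f_0(s)f_1(s)}\,\mu(ds).
\]
``Almost every $s$'' refers to $H$. Three numbers describe what $Z$ reveals among individuals with score $s$:
\[
\rho(s)=\int\!\sqrt{q_0q_1}\,d\mu_s,\qquad
\tau(s)=\frac12\int|q_1-q_0|\,d\mu_s,\qquad
D(s)=2\AUC^\star(Z\mid S=s)-1 .
\]
These are the Bhattacharyya coefficient, the total variation distance and the Gini coefficient. The test $\one[q_1>q_0]$ has conditional AUC $(1+\tau(s))/2$. Hence $D(s)\ge\tau(s)$, with equality for binary $Z$.

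\subsection{Summary Statistics and the Binormal Framework}
Whenever we discuss fairAUC, we assume that the features have finite variances and that the sum of their two class-conditional covariance matrices is invertible. Let $m$ be the class-1 mean of $X$ minus its class-0 mean, and let $\Sigma$ be the sum of its two covariance matrices. Fisher's linear discriminant (FLD) is the score $S=m^\top\Sigma^{-1}X$. Its difference of class means and its sum of class variances both equal $\alpha=m^\top\Sigma^{-1}m$. Put
\[
v_j=\E[Z^j|Y=1]-\E[Z^j|Y=0],\quad
\sigma_j^2=\sum_y\Var[Z^j|Y=y],\quad
r_j=\sum_y\Cov[S,Z^j|Y=y].
\]
The parameters in \eqref{eq:old} are $\beta_j=|v_j|/\sigma_j$ and $\delta_j=|r_j|/|v_j|$, defined for $v_j\ne0$. Let
\begin{equation}\label{eq:Delta}
\Delta_j=\frac{(v_j-r_j)^2}{\sigma_j^2-r_j^2/\alpha}\ \ge\ \beta_j^2(1-\delta_j)^2,
\end{equation}
reading $r_j/\alpha$ as $0$ if $\alpha=0$. The residual $Z^j-(r_j/\alpha)S$ has zero summed covariance with $S$. It follows that the optimal Fisher ratio of $(S,Z^j)$ is $\alpha+\Delta_j$. The fairAUC procedure maximizes this ratio, so it buys a feature with the largest $\Delta_j$.

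The \emph{binormal framework} assumes that all features are jointly Gaussian and nondegenerate within each class and group. We use it only where stated.

\section{Methodology}

\subsection{Improvement of AUC in the Binormal Framework}

\begin{theorem}[\bf Binormal guarantee]\label{thm:gauss}
In the binormal framework, let $\gamma_{\lin}=1-\AUC^{\lin}(X)$. The feature $Z^i$ bought by fairAUC satisfies
\[
\AUC^{\lin}(X,Z^i)-\AUC^{\lin}(X)\ \ge\ \gamma_{\lin}\bigl(1-e^{-\Delta_i/2}\bigr)\ \ge\ \max_j\gamma_{\lin}\bigl(1-e^{-\beta_j^2(1-\delta_j)^2/2}\bigr).
\]
The factor $1-e^{-\Delta_i/2}$ cannot be increased at any value of $\Delta_i$.
\end{theorem}

The proof of \eqref{eq:old} in \cite{FKMV} uses $\beta_j,\delta_j\le1$. Some such restriction is needed, because \eqref{eq:old} exceeds the remaining error when $\beta_j$ is large. For $\beta_j,\delta_j\le1$, our bound is at least $1.57/\sqrt{\gamma_{\lin}}>2.2$ times \eqref{eq:old}, since $1-e^{-x/2}\ge0.393x$ on $[0,1]$.

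\subsection{Improvement of AUC without Normality}

We now let $(S,Z)$ have any distribution. We first treat features that are informative at every level of the score.

\begin{theorem}[\bf Exact worst-case contraction]\label{thm:sharp}
Let $0<\rho\le1$. If $\rho(s)\le\rho$ for almost every $s$, then
\[
\err(S,Z)\ \le\ \rho^2\Bigl(1+\ln\frac1\rho\Bigr)\err(S).
\]
For every $\rho$, equality holds for some such distribution with $\err(S)>0$.
\end{theorem}

If $Z$ is independent of $S$ given the class, the formula of \cite{BAC} gives the smaller factor $\rho^2$ directly. Thus $1+\ln(1/\rho)$ is exactly the price of allowing the feature to depend on the score.

The hypothesis can be verified from means and variances. Where the denominator is positive and finite, let
\[
\Delta(s)=\frac{(\E[Z|S=s,Y=1]-\E[Z|S=s,Y=0])^2}{\sum_y\Var[Z|S=s,Y=y]},
\qquad\text{and let}\qquad
\Psi(\Delta)=1-\frac{1+\frac12\ln(1+\Delta/2)}{1+\Delta/2}.
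\]

\begin{corollary}[\bf Guarantee from two moments]\label{cor:moments}\leavevmode
\begin{enumerate}
\item[(a)] If $\Delta(s)\ge\Delta$ for almost every $s$, then $G(Z)\ge\gamma\,\Psi(\Delta)$. As $\Delta\to0$ we have $\Psi(\Delta)\sim\Delta/4$, and the constant $\frac14$ is optimal.
\item[(b)] Let $S$ be the FLD score and $Z^i$ the feature bought by fairAUC. Suppose that $\E[Z^i|S,Y=y]=a_y+bS$ and that $\Var[Z^i|S,Y=y]$ depends only on $y$. Then
\[
G(Z^i)\ \ge\ \max_j\gamma\,\Psi\bigl(\beta_j^2(1-\delta_j)^2\bigr).
\]
\end{enumerate}
\end{corollary}

For $\Delta\le1$ we have $\Psi(\Delta)\ge1-(1+\Delta/2)^{-1/2}\ge0.183\Delta$, whereas $\frac14\sqrt\gamma<0.177$. So the expression in (b) exceeds \eqref{eq:old} in this range, although no feature is assumed to be Gaussian.

\subsection{Improvement of AUC for Arbitrary Distributions}

A feature may be informative at some score levels and useless at others. We then need to average over levels, and the levels that matter are those where mistakes occur. Assume $\gamma>0$.

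\begin{definition}[\bf Mistake distribution and edge]\label{def:edge}
Draw one individual from each class and order the two by the likelihood ratio of $S$, breaking ties with a fair coin. Condition on the order being wrong, and choose one of the two uniformly. The \emph{mistake distribution} $\omega$ is the law of that individual's score. Put
\[
\bar\tau=\int\tau\,d\omega,\qquad \bar D=\int D\,d\omega.
\]
Let $W_y$ be the density of $\omega$ with respect to the law of $S$ in class $y$; it is given explicitly in \eqref{eq:omega}. The \emph{edge} of a test $h(S,Z)\in[0,1]$ is
\[
e(h)=\E[W_1(S)h(S,Z)\mid Y=1]-\E[W_0(S)h(S,Z)\mid Y=0].
\]
\end{definition}

The weights depend only on the manager's data. Since $e(h)=\iint h\,(q_1-q_0)\,d\mu_s\,d\omega$, we have $\max_h|e(h)|=\bar\tau\le\bar D$.

\begin{theorem}[\bf Distribution-free guarantee]\label{thm:free}
Let $c_0=3/(4\sqrt2)>0.53$. For every distribution with $\gamma>0$ and every test $h$,
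\[
c_0\,\gamma\,e(h)^2\ \le\ c_0\,\gamma\,\bar D^2\ \le\ G(Z)\ \le\ \gamma\,(2\bar\tau-\bar\tau^2).
\]
Both lower bounds on $G(Z)$ become false if $c_0$ is replaced by a constant larger than $\frac34$.
\end{theorem}

We make three observations.
\begin{enumerate}
\item {\bf (Comparison with \eqref{eq:old}).} Consider the binormal framework with equal class covariances. Linear scores are then optimal, and the FLD score gives $\bar D=2\Phi(\sqrt{\Delta_j})-1$, where $\Phi$ is the standard normal distribution function. For $\Delta_j\le1$, concavity gives $\bar D\ge0.682\sqrt{\Delta_j}$, so the gain is at least $0.24\,\gamma\Delta_j$. This exceeds \eqref{eq:old} for every $\gamma$.
\item {\bf (Exponents).} In the same setting the gain is $\Phi(\sqrt{\alpha+\Delta_j})-\Phi(\sqrt\alpha)$. For fixed $\alpha>0$ this is $O(\Delta_j)$, while $\bar\tau$ and $\bar D$ are of order $\sqrt{\Delta_j}$ as $\Delta_j\to0$. So the square is necessary. Letting $\alpha\to\infty$ and using $G\le\gamma$ shows that the exponent of $\gamma$ is optimal too.
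\item {\bf (Other groups).} Theorems~\ref{thm:sharp} and~\ref{thm:free} do not use the fact that the group is disadvantaged. They bound the gain of every group in terms of that group's own statistics.
\end{enumerate}

\subsection{The edgeAUC Procedure}

Theorem~\ref{thm:free} suggests replacing the Fisher ratio in fairAUC by the edge. One round of the resulting procedure, for any number of groups, runs as follows.
\begin{enumerate}
\item The manager finds the group with the largest $\err(S)$. For its members, the manager sends the vendor $S$, $Y$ and the weight $W_Y(S)$.
\item For each feature $j$, the vendor reports the largest absolute edge $e_j$ in a menu of tests $h(S,Z^j)$. Thresholds on the residual of $Z^j$ given $S$ are a natural menu.
\item The manager buys a feature $Z^i$ with the largest $e_i$. In each group, $S$ is replaced by $\Pr[Y=1\mid S,Z^i]$.
\end{enumerate}

\begin{corollary}[\bf Guarantees for edgeAUC]\label{cor:proc}\leavevmode
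\begin{enumerate}
\item[(a)] If the menus contain all tests, then $G(Z^i)/\gamma\ge\frac{c_0}4\max_j(G(Z^j)/\gamma)^2$.
\item[(b)] Let there be $q$ groups, and let $0<\epsilon<\frac12$. Suppose that $e_i\ge e_0>0$ as long as some group has error above $\epsilon$. After at most $q\lceil\ln(1/(2\epsilon))/(c_0e_0^2)\rceil$ rounds, every group has AUC at least $1-\epsilon$ and the bias is at most $\epsilon$.
\item[(c)] Fix a score $S$ with at most $k$ values and binary tests $h_1,\dots,h_M$. Then draw $n$ independent samples from each class of the group. Compute $\hat\gamma$ and $\hat e(h_j)$ from the empirical distribution, with $\hat e=0$ if $\hat\gamma=0$. Let $\hat S_j$ rank the values of $(S,h_j)$ by empirical likelihood ratio. With probability at least $1-\eta$, for all $j$,
\[
\AUC(\hat S_j)-\AUC^\star(S)\ \ge\ c_0\,\hat\gamma\,\hat e(h_j)^2-4\,\frac{\sqrt k+\sqrt{\ln(2M/\eta)}}{\sqrt{2n}}.
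\]
\end{enumerate}
\end{corollary}

\subsection{Why the Statistic and the Refit Must Change}\label{sec:limits}

\paragraph{The Fisher ratio can mislead.}
Let $X\in\{0,1,2\}$ have law $(\frac12,\frac14,\frac14)$ in class 0 and $(0,\frac12,\frac12)$ in class 1. Let $Z=\one[X\ge1]$. The FLD score is $\frac45X$, and $v=\frac12$, $\sigma^2=\frac14$, $r=\frac3{10}$. Hence $\beta=1$ and $\delta=\frac35$, and \eqref{eq:old} is positive. But $X$ is already ordered by likelihood ratio and $Z$ is a function of $X$, so no score gains anything.

\paragraph{A linear refit can fail.}
Let $S$ be a fair bit independent of $Y$, and let $Z=S\oplus Y$. Then $(S,Z)$ determines $Y$. Both class-conditional laws are symmetric about $(\frac12,\frac12)$, so every linear score has AUC $\frac12$. On the other hand, when a logistic model in $(X,Z)$ is correctly specified, a GLM attains $\AUC^\star(X,Z)\ge\AUC^\star(S,Z)$ and our guarantees apply to it.

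\section{Conclusion}

The gain in AUC from an informative feature is proportional to the group's remaining ranking error, and this does not depend on normality. For features that are informative at every score level we found the exact worst case. For all other features, a weighted difference of means certifies a gain.

The results have limitations. We have located the best constant in Theorem~\ref{thm:free} only between $3/(4\sqrt2)$ and $3/4$. The finite-sample certificate requires a score with finitely many values, such as a binned score. As in the analysis of \cite{FKMV}, each group has its own score, and the bias may rise in an individual round. We have not evaluated edgeAUC empirically.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:gauss}}

For Gaussian classes with mean difference $m$ and summed covariance $\Sigma$, the best linear AUC is $\Phi(\sqrt{m^\top\Sigma^{-1}m})$ \cite{SL}. Let $Q=1-\Phi$. Since $S$ is linear in $X$,
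\[
\gamma_{\lin}=Q(\sqrt\alpha),\qquad 1-\AUC^{\lin}(X,Z^i)\le1-\AUC^{\lin}(S,Z^i)=Q(\sqrt{\alpha+\Delta_i}).
\]
The function $e^{x^2/2}Q(x)=(2\pi)^{-1/2}\int_0^\infty e^{-xu-u^2/2}du$ is decreasing. Therefore $Q(\sqrt{\alpha+\Delta_i})\le e^{-\Delta_i/2}Q(\sqrt\alpha)$, which is the first inequality. The second follows from \eqref{eq:Delta} and $\Delta_i=\max_j\Delta_j$.

For optimality, take $Z^i$ independent of $X$ given the class and let $\alpha\to\infty$. The new error is exactly $Q(\sqrt{\alpha+\Delta_i})$. Its ratio to $Q(\sqrt\alpha)$ tends to $e^{-\Delta_i/2}$, because $Q(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$. \qed

\subsection{Preliminaries for the Remaining Proofs}

Let $K(x)=e^{-|x|/2}$. For finite measures $\nu,\eta$ on $\R$, define
\[
\ip\nu\eta=\iint K(x-x')\,\nu(dx)\,\eta(dx'),\qquad\|\nu\|^2=\ip\nu\nu.
\]
As a function of $t$, the expression $\frac14K(t-x)K(t-x')+K'(t-x)K'(t-x')$ vanishes between $x$ and $x'$. Its integral over the rest of the line is $K(x-x')$. Hence
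\begin{equation}\label{eq:dirichlet}
\ip\nu\eta=\int_\R\Bigl(\tfrac14(K*\nu)(K*\eta)+(K*\nu)'(K*\eta)'\Bigr)dt .
\end{equation}
In particular, the Cauchy--Schwarz inequality holds for $\ip\cdot\cdot$.

\begin{lemma}[\bf Ranking error as an energy; cf.\ \cite{BAC}]\label{lem:energy}
Let $V$ have class densities $p_0,p_1$ with respect to a measure $\lambda$. Let $\nu_V$ be the image of $\sqrt{p_0p_1}\,\lambda$ under $\ln(p_1/p_0)$. Then
\[
2\err(V)=\iint\min\{p_0(v)p_1(v'),\,p_0(v')p_1(v)\}\,\lambda(dv)\lambda(dv')=\|\nu_V\|^2 .
\]
\end{lemma}
\begin{proof}
For a score $f$, let $\theta(v,v')=\one[f(v)>f(v')]+\frac12\one[f(v)=f(v')]$. Twice the error of $f$ is the integral of $\theta(v,v')p_0(v)p_1(v')+\theta(v',v)p_0(v')p_1(v)$. The two weights sum to one, so the integrand is at least the stated minimum. Equality holds when $f$ orders by likelihood ratio. The second equality follows from $\min\{x,y\}=\sqrt{xy}\,K(\ln(x/y))$ for $x,y>0$.
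\end{proof}

From now on, $\nu=\nu_S$, $\nu'=\nu_{(S,Z)}$ and $\varphi=K*\nu$. So $\nu$ is the image of $H$ under $L$, and $\|\nu\|^2=2\gamma$. By the proof of the lemma, a misranked pair listed in random order has law $K(L(s)-L(s'))H(ds)H(ds')/(2\gamma)$. Consequently
\begin{equation}\label{eq:omega}
\omega(ds)=\frac{\varphi(L(s))}{2\gamma}H(ds),\qquad
W_1=\frac{\varphi(L)e^{-L/2}}{2\gamma},\qquad W_0=\frac{\varphi(L)e^{L/2}}{2\gamma},
\end{equation}
with $W_y=0$ where $f_0f_1=0$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

We bound $\ip{\nu'}\eta$ first when $\eta$ is an equilibrium measure. We then write a general $\eta$ as a positive combination of nested equilibrium measures. This step loses nothing in the constant.

\subsubsection{Additional Notation and Supporting Lemmas}

Let $E\subset\R$ be a nonempty finite union of compact intervals, where single points are allowed. Define $u_E\colon\R\to(0,1]$ as follows. On $E$, put $u_E=1$. On the two unbounded gaps of $E$, put $u_E(t)=e^{-\operatorname{dist}(t,E)/2}$. On a bounded gap $(t_0-2x,t_0+2x)$, put $u_E(t)=\cosh((t-t_0)/2)/\cosh x$.

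The distribution $\varepsilon_E=u_E/4-u_E''$ is a positive measure on $E$, called its \emph{equilibrium measure}. It is the sum of a quarter of Lebesgue measure on $E$, atoms of mass $\frac12$ at $\min E$ and at $\max E$, and atoms of mass $\frac12\tanh x$ at both ends of each bounded gap. Its total mass is
\[
\capa(E)=1+\frac{|E|}4+\sum_{\text{bounded gaps}}\tanh x .
\]
Since $K/4-K''$ is the unit mass at $0$, the difference $K*\varepsilon_E-u_E$ is a bounded solution of $u''=u/4$. Hence $K*\varepsilon_E=u_E$. It follows that
\begin{equation}\label{eq:cap}
\ip{\varepsilon_E}{\varepsilon_F}\le\min\{\capa(E),\capa(F)\},\qquad\text{with equality if }F\subseteq E .
\end{equation}
Put $\Lambda=\ln(1/\rho)$ and $E^\rho=\{u_E\ge\rho\}$. The set $E^\rho$ is again a finite union of compact intervals. The formulas for $u_E$ show that $\min\{\rho,u_E\}=\rho\,u_{E^\rho}$.

\begin{lemma}[\bf Effect of the new feature]\label{lem:test}
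Under the hypothesis of Theorem~\ref{thm:sharp}, $\ip{\nu'}{\varepsilon_E}\le\rho\,\ip\nu{\varepsilon_{E^\rho}}$.
\end{lemma}

\begin{lemma}[\bf Growth of capacity]\label{lem:growth}
$\capa(E^\rho)\le(1+\Lambda)\capa(E)$.
\end{lemma}

\subsubsection{Proof of the Theorem}

Let $\eta$ be a positive measure with finite support $E_1$. The measure $\varepsilon_{E_1}$ has positive mass at every point of $E_1$. Subtract from $\eta$ the largest multiple of $\varepsilon_{E_1}$ that leaves it nonnegative. The support strictly shrinks. Repeating this gives
\[
\eta=\sum_kc_k\varepsilon_{E_k},\qquad c_k>0,\qquad E_1\supset E_2\supset\cdots.
\]
Let $\eta^\rho=\sum_kc_k\varepsilon_{E_k^\rho}$. By \eqref{eq:cap} and Lemma~\ref{lem:growth},
\[
\|\eta^\rho\|^2\le(1+\Lambda)\sum_{j,k}c_jc_k\min\{\capa(E_j),\capa(E_k)\}=(1+\Lambda)\|\eta\|^2.
\]
Lemma~\ref{lem:test} and Cauchy--Schwarz now give
\[
\ip{\nu'}\eta\le\rho\,\ip\nu{\eta^\rho}\le\rho\sqrt{1+\Lambda}\;\|\nu\|\,\|\eta\| .
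\]
Let $\eta$ converge weakly to $\nu'$. As $K$ is bounded and continuous, we obtain $\|\nu'\|^2\le\rho^2(1+\Lambda)\|\nu\|^2$. By Lemma~\ref{lem:energy}, this is the claimed inequality.

For equality, let $E=[-2\Lambda,2\Lambda]$, so that $\capa(E)=1+\Lambda$. Give $S$ the law $\rho e^{s/2}\varepsilon_E(ds)$ in class 1 and $\rho e^{-s/2}\varepsilon_E(ds)$ in class 0. These are probability measures, since $\int e^{\pm s/2}\varepsilon_E(ds)=e^\Lambda u_E(\pm2\Lambda)=1/\rho$.

Given $S=s$, let $Z=\frac12$ with probability $\rho e^{-s/2}$ in class 1 and $\rho e^{s/2}$ in class 0. Both numbers are at most $1$ on $E$. Otherwise let $Z=Y$. Then $\rho(s)=\rho$ and $\nu=\rho\,\varepsilon_E$, while $\nu'$ is an atom at $0$ of mass $\rho^2(1+\Lambda)$. Thus $\|\nu\|^2=\rho^2(1+\Lambda)$ and $\|\nu'\|^2=\rho^4(1+\Lambda)^2$. \qed

\subsubsection{Proofs of the Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
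We have $\ip{\nu'}{\varepsilon_E}=\int I(s)H(ds)$, where
\[
I(s)=\int_{q_0q_1>0}\sqrt{q_0q_1}\;u_E\Bigl(L(s)+\ln\frac{q_1}{q_0}\Bigr)d\mu_s .
\]
Since $u_E\le1$, we have $I(s)\le\rho$ almost everywhere. Also, for every $t\in\R$,
\[
\int\sqrt{q_0q_1}\,K\Bigl(L+\ln\frac{q_1}{q_0}-t\Bigr)d\mu_s
=\int\min\bigl\{q_1e^{(L-t)/2},\,q_0e^{(t-L)/2}\bigr\}d\mu_s\le K(L-t).
\]
Integrating against $\varepsilon_E(dt)$ gives $I(s)\le u_E(L(s))$. Hence $I(s)\le\min\{\rho,u_E(L(s))\}=\rho\,u_{E^\rho}(L(s))$. Integrate against $H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We compare the capacities term by term. The term $|E|/4$ is unchanged. Each unbounded gap adds an interval of length $2\Lambda$ to $E^\rho$, so the term $1$ becomes $1+\Lambda$.

A bounded gap of length $4x$ shrinks to length $4y$, where $\cosh y=\max\{1,\rho\cosh x\}$. Its term $\tanh x$ becomes
\[
x-y+\tanh y=\tanh x+\int_y^x\tanh^2t\,dt
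\le\tanh x\Bigl(1+\ln\frac{\cosh x}{\cosh y}\Bigr)\le(1+\Lambda)\tanh x .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

The gain is an integral of a nonnegative kernel over pairs of score levels, and $D$ is the diagonal of this kernel. An inequality for Gini mean differences bounds the kernel from below by its diagonal near any chosen log-likelihood ratio. We then combine these local bounds with weights adapted to $\varphi$. The claim about $\frac34$ is proved in Section~\ref{sec:lattice}.

\subsubsection{Additional Notation and Supporting Lemmas}

Let $J(t)=1/(2\cosh(t/2))$.

\begin{lemma}[\bf Increase of the Gini mean difference]\label{lem:gini}
Let $\xi\in[0,1]$ be a random variable and $p=\E[\xi|S]$. Let $(\xi',p')$ be an independent copy of $(\xi,p)$, and let $\xi''$ be a conditionally independent copy of $\xi$ given $S$. Then
\[
\E|\xi-\xi'|-\E|p-p'|\ \ge\ \tfrac32\,\bigl(\E|\xi-\xi''|\bigr)^2 .
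\]
\end{lemma}

Equality holds when $S$ is uniform on $[0,1]$ and $\xi$ is Bernoulli with mean $S$. For $\xi=\Pr[Y=1|S,Z]$, the left side equals $4\pi(1-\pi)G(Z)$. Since $\E|\xi-\xi''|\ge2\E(\xi-p)^2$, this gives the factor $12$ over \cite{NA} mentioned earlier.

\begin{lemma}[\bf A weighted pointwise bound]\label{lem:sobolev}
For every bounded Lipschitz function $\varphi$ and every $x\in\R$,
\[
\int J(x-t)^2\bigl(\varphi(t)^2+4\varphi'(t)^2\bigr)dt\ \ge\ \varphi(x)^2/\sqrt2 .
\]
\end{lemma}

\subsubsection{Proof of the Theorem}

\paragraph{The gain as a kernel.}
Put $a=e^{-L(s)/2}q_0(z|s)$ and $b=e^{L(s)/2}q_1(z|s)$. Let $a',b',L'$ be the same quantities at $(s',z')$. Define
\[
k(s,s')=K(L-L')-\iint\min\{ab',a'b\}\,d\mu_s\,d\mu_{s'} .
\]
The integral of a minimum is at most the minimum of the integrals, so $k\ge0$. By Lemma~\ref{lem:energy},
\[
2G(Z)=\iint k\,dH\,dH\qquad\text{and}\qquad k(s,s)=D(s).
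\]
The identity $|x-y|=x+y-2\min\{x,y\}$ also gives
\begin{equation}\label{eq:k}
2k(s,s')=\iint|ab'-a'b|\,d\mu_s\,d\mu_{s'}-2\sinh\frac{|L-L'|}2 .
\end{equation}

\paragraph{A local bound.}
Fix $t\in\R$ and write $J_t(s)=J(L(s)-t)$. We claim that for every measurable $u\ge0$,
\begin{equation}\label{eq:local}
\iint k(s,s')\,u(s)u(s')J_t(s)J_t(s')\,H(ds)H(ds')\ \ge\ 3\Bigl(\int uJ_t^2D\,dH\Bigr)^2 .
\end{equation}
By monotone convergence and homogeneity, we may assume that $uH$ is a probability measure. In an auxiliary experiment, draw $S$ from $uH$. Given $S=s$, draw $Z$ from the probability density $J_t(s)(e^{t/2}a+e^{-t/2}b)$, and let
\[
\xi=\frac{e^{-t/2}b}{e^{t/2}a+e^{-t/2}b},\qquad\text{so that}\qquad p=\E[\xi|S=s]=J_t(s)e^{(L-t)/2}.
\]
For two independent draws with scores $s$ and $s'$,
\[
\E\bigl[|\xi-\xi'|\bigm|s,s'\bigr]=J_t(s)J_t(s')\iint|ab'-a'b|\,d\mu_s\,d\mu_{s'},\qquad
|p-p'|=2J_t(s)J_t(s')\sinh\frac{|L-L'|}2 .
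\]
By \eqref{eq:k}, $\E|\xi-\xi'|-\E|p-p'|$ is twice the left side of \eqref{eq:local}. Taking $s'=s$ gives $\E|\xi-\xi''|=2\int uJ_t^2D\,dH$. So Lemma~\ref{lem:gini} proves \eqref{eq:local}.

\paragraph{Combining the local bounds.}
The function $\varphi=K*\nu$ is positive, bounded and Lipschitz. Let
\[
N(t)=\varphi(t)^2+4\varphi'(t)^2,\qquad w(s)=\Bigl(\int N(t)J_t(s)^2dt\Bigr)^{1/2}.
\]
By \eqref{eq:dirichlet}, $\int N\,dt=4\|\nu\|^2=8\gamma$. By Lemma~\ref{lem:sobolev}, $w\ge2^{-1/4}\varphi(L)>0$. By Cauchy--Schwarz, $\int N(t)J_t(s)J_t(s')dt\le w(s)w(s')$.

Apply \eqref{eq:local} with $u=1/w$, multiply by $N(t)$, and integrate over $t$. Using $k\ge0$ and then Cauchy--Schwarz again,
\[
2G(Z)\ \ge\ 3\int N(t)\Bigl(\int\frac{J_t^2D}{w}\,dH\Bigr)^2dt\ \ge\ \frac3{8\gamma}\Bigl(\int wD\,dH\Bigr)^2 .
\]
By \eqref{eq:omega}, $\int wD\,dH\ge2^{-1/4}\cdot2\gamma\bar D$. Therefore $G(Z)\ge\frac3{4\sqrt2}\gamma\bar D^2$. The first inequality of the theorem follows from $|e(h)|\le\bar D$.

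\paragraph{The upper bound.}
We have
\[
\min\{ab',a'b\}\ge K(L-L')\,\min_yq_y(z|s)\,\min_yq_y(z'|s').
\]
Let $\tilde\nu$ be the image of $(1-\tau)H$ under $L$. Integrating, and then using Cauchy--Schwarz and \eqref{eq:omega}, we get
\[
2\err(S,Z)\ge\|\tilde\nu\|^2\ge\frac{\ip{\tilde\nu}\nu^2}{\|\nu\|^2}=2\gamma(1-\bar\tau)^2 .
\]
This is the upper bound on $G(Z)$. \qed

\subsubsection{Proofs of the Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gini}]
Let $U$ be uniform on $[0,1]$ and such that $p$ is a nondecreasing function of $U$. Such a $U$ exists after adding independent randomness to break ties. For $x\in[0,1]$, put $a_x=\Pr[\xi>x|S]$ and $u_x=1-\E a_x$. Then
\begin{align*}
\E|p-p'|&=2\E[p(2U-1)]=2\int_0^1\E[a_x(2U-1)]\,dx,\\
\E|\xi-\xi'|&=2\int_0^1u_x(1-u_x)\,dx=2\int_0^1\E\bigl[\one[U>u_x](2U-1)\bigr]dx,\\
\E|\xi-\xi''|&=2\int_0^1\E[a_x(1-a_x)]\,dx .
\end{align*}
The variable $\one[U>u_x]-a_x$ has mean zero, and its product with $U-u_x$ is nonnegative. Let $r_x$ be its absolute value. Then $r_x(1-r_x)=a_x(1-a_x)$, and
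\[
\E|\xi-\xi'|-\E|p-p'|=4\int_0^1\E\bigl[r_x|U-u_x|\bigr]dx .
\]
For $\kappa>0$ and $r,d\ge0$, maximizing over $r$ shows that $\kappa r(1-r)-rd\le(\kappa-d)_+^2/(4\kappa)$. Since $U$ is uniform,
\[
\E\,\frac{(\kappa-|U-u_x|)_+^2}{4\kappa}\le2\int_0^\kappa\frac{(\kappa-t)^2}{4\kappa}\,dt=\frac{\kappa^2}6 .
\]
Hence $\E|\xi-\xi'|-\E|p-p'|\ge2\kappa\,\E|\xi-\xi''|-\frac23\kappa^2$. Take the supremum over $\kappa>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sobolev}]
For $z\ge0$, let $r(z)=1/(\sqrt2+\tanh z)$. Direct differentiation gives $(r\sech^2z)'=(r^2-1)\sech^2z$. So, for a bounded Lipschitz function $\psi$, almost everywhere,
\[
(\psi^2+\psi'^2)\sech^2z+(r\psi^2\sech^2z)'=(\psi'+r\psi)^2\sech^2z\ge0 .
\]
Integration gives $\int_0^\infty(\psi^2+\psi'^2)\sech^2z\,dz\ge\psi(0)^2/\sqrt2$. The integral in the lemma is the average of this integral over the two choices $\psi(z)=\varphi(x\pm2z)$.
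\end{proof}

\subsection{Proof That the Constants Cannot Exceed $3/4$ and $1/4$}\label{sec:lattice}

Fix $x>0$ and divide $[0,4xn]$ into $n$ cells of length $4x$. Let $\nu$ put the same measure in each cell, of mass $c$ and symmetric about the midpoint. Give $S$ the measure $e^{s/2}\nu(ds)$ in class 1 and $e^{-s/2}\nu(ds)$ in class 0. For small $c$ both masses are below one. Place the remaining masses at two further points, one for each class. Then $\nu_S=\nu$.

For $s$ in a cell $[l,r]$, put $a=(s-l)/2$ and $b=(r-s)/2$, so that $a+b=2x$. Let $Z$ be binary, with
\[
\Pr[Z=1|s,Y]=\frac{e^{\pm b}\sinh a}{\sinh2x},\qquad
\Pr[Z=0|s,Y]=\frac{e^{\mp a}\sinh b}{\sinh2x},
\]
where the upper signs are for class 1. These probabilities sum to one. At the two further points put $Z=0$. In the cell $[l,r]$, the log-likelihood ratio of $(S,Z)$ is $r$ when $Z=1$ and $l$ when $Z=0$. Moreover,
\[
\rho(s)=\frac{\cosh(a-x)}{\cosh x},\qquad D(s)=\tau(s)=\frac{2\sinh a\sinh b}{\sinh2x}.
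\]
Let $\bar\rho$ be the $\nu$-average of $\rho(s)$. Then $\nu'$ has mass $c\bar\rho$ at each interior cell boundary and half of that at the two ends. As $n\to\infty$,
\[
\frac{\|\nu'\|^2}{c^2n}\to\bar\rho^2\sum_{k\in\mathbb Z}e^{-2x|k|}=\bar\rho^2\coth x .
\]

\paragraph{The constant in Theorem~\ref{thm:free}.}
Take $\nu$ uniform. Then $\bar\rho=\tanh(x)/x$ and $\|\nu\|^2/(c^2n)\to1/x$. The function $\varphi$ is constant on $[0,4xn]$ up to terms that decay exponentially away from the two ends. Hence, for the test $h=Z$,
\[
\frac{G(Z)}\gamma\to1-\frac{\tanh x}x,\qquad e(h)=\bar D\to\coth2x-\frac1{2x}.
\]
As $x\to0$, these limits are asymptotic to $x^2/3$ and $2x/3$. So $G(Z)/(\gamma\bar D^2)$ comes arbitrarily close to $\frac34$.

\paragraph{The constant in Corollary~\ref{cor:moments}(a).}
In each cell put mass $c/2$ at the two points $a=x\pm y$, where $y=\theta x$ and $0<\theta<1$. Then
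\[
\frac{\|\nu\|^2}{c^2n}\to\frac12\Bigl(\coth x+\frac{\cosh(x-2y)}{\sinh x}\Bigr)=\frac{\cosh y\cosh(x-y)}{\sinh x},
\qquad
\frac{G(Z)}\gamma\to1-\frac{\cosh y}{\cosh x\cosh(x-y)} .
\]
As $x\to0$, the last expression is asymptotic to $(1-\theta)x^2$. By symmetry, $\Delta(s)$ takes a single value $\Delta$. We have $\tau(s)\sim ab/x$, and both conditional variances of $Z$ are asymptotic to $ab/(4x^2)$. Thus $\Delta\sim2ab=2(1-\theta^2)x^2$. The ratio $G(Z)/(\gamma\Delta)$ approaches $1/(2+2\theta)$, which tends to $\frac14$ as $\theta\to1$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
(a) The case $\Delta=0$ is trivial. Nishiyama \cite[Theorem 1]{Ni} shows that two laws on $\R$ with mean difference $v\ne0$ and standard deviations $s_0,s_1$ have squared Bhattacharyya coefficient at most $(s_0+s_1)^2/((s_0+s_1)^2+v^2)$. Since $(s_0+s_1)^2\le2(s_0^2+s_1^2)$, we get $\rho(s)^2\le1/(1+\Delta/2)$. Apply Theorem~\ref{thm:sharp}. Optimality of $\frac14$ was shown in Section~\ref{sec:lattice}.

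(b) Let $V$ be the sum of the two conditional variances. The hypotheses give $r_i=b\alpha$, $v_i=a_1-a_0+b\alpha$ and $\sigma_i^2=b^2\alpha+V$. Hence
\[
\Delta(s)=(a_1-a_0)^2/V=\Delta_i=\max_j\Delta_j .
\]
The function $\Psi$ is increasing, because $\rho^2(1+\ln(1/\rho))$ is increasing on $(0,1]$. Now use (a) and \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proc}]
(a) With full menus, $e_j$ is the value of $\bar\tau$ for feature $j$. Theorem~\ref{thm:free} gives $G(Z^j)/\gamma\le2e_j\le2e_i$ and $G(Z^i)/\gamma\ge c_0e_i^2$.

(b) No group's error increases in any round. The error of the group being served is multiplied by at most $\exp(-c_0e_0^2)$. Errors start at or below $\frac12$. So a group is served at most $\lceil\ln(1/(2\epsilon))/(c_0e_0^2)\rceil$ times while its error exceeds $\epsilon$. When all AUCs lie in $[1-\epsilon,1]$, the bias is at most $\epsilon$.

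(c) The pair $(S,h_j)$ takes at most $2k$ values. In each class, the total variation distance between its empirical and true laws has mean at most $\sqrt{k/(2n)}$, by Cauchy--Schwarz. Changing one sample changes this distance by at most $1/n$. By McDiarmid's inequality and a union bound, with probability at least $1-\eta$ all $2M$ distances are at most
\[
\zeta=\bigl(\sqrt k+\sqrt{\ln(2M/\eta)}\bigr)/\sqrt{2n}.
\]
On this event, every function of $(S,h_j)$ has empirical and true AUC within $2\zeta$ of each other. Theorem~\ref{thm:free} holds for every distribution, and so for the empirical one. Therefore
\[
\AUC(\hat S_j)\ge\widehat{\AUC}{}^\star(S,h_j)-2\zeta
\ge\widehat{\AUC}{}^\star(S)+c_0\hat\gamma\,\hat e(h_j)^2-2\zeta
\ge\AUC^\star(S)+c_0\hat\gamma\,\hat e(h_j)^2-4\zeta.\qedhere
\]
\end{proof}

\end{document}
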